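# Test-Time Memory under Unknown Gaussian Drift: Near-Minimax Regret for Symmetric Dynamics of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-time memory must decide how quickly to forget, in which directions, and how one observation should revise other associations. The best decisions depend on how the associations drift. We show that one recurrent memory can learn them from the stream at nearly the smallest possible cost. Suppose the map from $d$-dimensional keys to scalar values is the output of an unknown linear Gaussian system, of any order, with a symmetric non-expansive transition matrix. The keys are bounded and fixed in advance but otherwise arbitrary. The values have bounded second moments and a noise floor. Our memory has expected regret $\widetilde O(d^2)$ against the Kalman predictor that knows the system, where $\widetilde O$ hides logarithms of the dimension, horizon and scale. Its state size and work per round are polynomial in $d$ and these logarithms. It needs no excitation or mixing condition. Every learner can be forced to incur regret $\Omega(d^2)$ once the horizon is at least $d^4$, while Delta and discounted least-squares memories with value-independent gates can incur linear regret.

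## 1 Introduction

Delta rules, gated Delta rules and discounted recursive least squares (RLS) embody different assumptions about how key-value associations change. Anonymous (2026) compares them in an online prediction game and asks which update suits a given prediction problem. For a fixed target, that work identifies a rate-optimal forecaster. For a moving target, its discounted-RLS guarantee needs continued excitation and a tuned discount, and its experiments show that forgetting can help or hurt. This leaves a basic question: *can a memory find the right update rule by itself, and what must it pay to do so?*

We study this question when the target follows a hidden linear Gaussian system. The best causal rule is then a Kalman filter, which depends on the time scales of the drift and its correlations across key directions. The learner knows neither, and does not know the order of the system.

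For symmetric dynamics and keys that do not react to the values, the price is $\widetilde\Theta(d^2)$ at horizons $T\ge d^4$. A mixture over a net of drift laws would need exponentially many filters. Our main contribution is to attain this rate with a recurrent memory whose size and work per round are polynomial in $d$ and polylogarithmic in $T$.

There are two obstacles. The likelihood is not concave in the drift parameters. Moreover, a recurrent memory cannot refilter the past when its estimate changes, and restarting once per learned parameter would discard $d$ dimensions of state about $d^2$ times. We avoid this loss by writing the Kalman forecast as a telescoping sum over time scales. Each term is sufficiently insensitive to the parameters to be learned by its own convex estimator.

## 2 Related Work

**Test-time memories.** Delta rules (Schlag et al., 2021) and their gated versions (Yang et al., 2025) can be read as online regression (Wang et al., 2025). Several recent layers derive their updates from Kalman filtering (Shaj et al., 2026; Bui et al., 2026; Hejabi et al., 2026). We ask what can be guaranteed when the filter's model must be learned from the stream being predicted.

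**Drifting regression.** Estimating a filter's noise covariances goes back at least to Mehra (1970). The closest finite-sample results concern parameter estimation. Kozdoba et al. (2019) estimate the two variances of an isotropic random-walk model, and Jadbabaie et al. (2021) estimate hidden linear dynamics. Abélès et al. (2024) aggregate finitely many candidate covariances. Path-length bounds (Jacobsen and Cutkosky, 2024; Li et al., 2026) allow adversarial data, but grow polynomially in $T$ under persistent drift. We know of no earlier efficient method attaining the $d^2$ rate for arbitrary keys, even with known dynamics.

**Learning Kalman filters.** Tsiamis and Pappas (2020), Ghai et al. (2020) and Rashidinejad et al. (2020) obtain polylogarithmic regret with a fixed observation matrix. There the optimal predictor is asymptotically a fixed convolution, which least squares can fit. Changing keys remove this structure. Compressing symmetric dynamics into few filters is the idea behind spectral filtering (Hazan et al., 2017).

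**Tools.** We use rational orthonormal bases (Ninness and Gustafsson, 1997), regression on whitened second moments (Anderson, 1973), and the online Newton potential (Hazan et al., 2007). Zimmert et al. (2022) combine quadratic surrogates with a log-determinant barrier. The telescoping sum is modeled on multilevel Monte Carlo (Giles, 2008), and the output gate on the Vovk–Azoury–Warmuth (VAW) forecaster (Vovk, 2001).

## 3 Associative Prediction under Drift

**The game.** In round $t\le T$, the learner sees $k_t\in\mathbb R^d$, predicts $\widehat v_t$, and receives $v_t\in\mathbb R$. The keys satisfy $\|k_t\|\le1$. They are fixed in advance and revealed online. The values follow

$$h_{t+1}=Ah_t+\eta_t,\qquad u_t=Ch_t,\qquad v_t=k_t^\top u_t+\xi_t. \tag{1}$$

The hidden state has any finite dimension. The variables $h_1,\eta_t,\xi_t$ are independent and Gaussian, and each noise sequence is centered and identically distributed. Unmarked matrix norms are operator norms. For $K\ge2$, we call the stream *$K$-bounded* if

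$$\|C\|,\ \|\mathbb E h_1h_1^\top\|,\ \|\operatorname{Cov}\eta_t\|\le K,\qquad \operatorname{Var}\xi_t\ge1/K,\qquad \mathbb Ev_t^2\le1\quad(t\le T).$$

The learner knows only $d,K,T$. Vector values can be handled with one copy of the memory per coordinate.

**The comparison.** Let $v_t^\star=\mathbb E[v_t\mid v_{<t}]$ be the Kalman prediction under the true law, and define

$$\mathrm{Reg}_T=\frac12\,\mathbb E\sum_{t\le T}\big[(\widehat v_t-v_t)^2-(v_t^\star-v_t)^2\big]=\frac12\,\mathbb E\sum_{t\le T}(\widehat v_t-v_t^\star)^2. \tag{2}$$

No causal rule has smaller expected loss than $v^\star$. Thus Eq. 2 is the learner's expected dynamic regret against $u_{1:T}$, minus the least expected dynamic regret achievable with knowledge of the drift law.

## 4 What does it cost to learn the update rule?

### 4.1 One memory for all time scales

**Theorem 1 (Unknown dynamics).** *There is a deterministic causal memory such that, on every $K$-bounded stream with $A=A^\top$ and $\|A\|\le1$,*

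$$\mathrm{Reg}_T=O\big(d^2\log^{20}(dKT)\big).$$

*It stores $\mathrm{poly}(d,\log KT)$ real numbers and uses $\mathrm{poly}(d,\log KT)$ operations per round.*

*If $A$ is instead any matrix with $\|A^s\|\le Ke^{-s/\kappa}$ for all $s\ge0$ and a known $\kappa\in[1,T]$, the same statements hold with $d\kappa$ in place of $d$.*

The proof is in Appendix E. Operations are counted in real arithmetic, with symmetric eigendecomposition as a polynomial-cost primitive.

**Interpretation.** The first part covers fixed maps, anisotropic random walks within the variance bound, and sums of arbitrarily many correlated components with different decay rates. It also covers diagonalizable $A$ with eigenvalues in $[-1,1]$, after absorbing the condition number of the eigenbasis into $K$. The keys may abandon any direction for any length of time.

### 4.2 The dimension dependence is optimal

**Theorem 2 (Lower bound).** *For $d\ge2$ and $T\ge d^2$, there is a sequence of unit keys on which every causal learner has*

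$$\mathrm{Reg}_T=\Omega\big(d^2\log(1+T/d^4)\big)$$

*for some $2$-bounded stream with $A=\mathrm{Id}/4$ and $C=\mathrm{Id}$.*

The proof is in Appendix F. For $T\ge d^4$, it matches the symmetric case of Theorem 1 up to logarithms. Ignorance of the dynamics therefore costs only a polylogarithmic factor more than ignorance of one drift covariance.

### 4.3 Tuned forgetting can be insufficient

On basis-vector keys, call a memory *coordinatewise* if its forecast at $e_i$ uses only values previously seen at $e_i$. This includes linear attention, Delta with scalar or diagonal decay, VAW, and ordinary, discounted or reset RLS, whenever their gates and schedules do not depend on the values.

**Proposition 1 (Separation).** *For each $d\ge2$, there is a $d$-bounded stream with scalar $A\in(0,1)$ on which every coordinatewise memory satisfies*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{T}\ge\frac{\sqrt{1-1/e}-d^{-1/2}}4>0.$$

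The proof is in Appendix F. In this example all associations move together, so each observation should revise all of them.

## 5 How does the memory work?

We reduce Theorem 1 to a system with known dynamics and unknown noise covariance:

$$x_{t+1}=\Gamma_tx_t+B_t\eta_t,\qquad v_t=c_t^\top x_t+\xi_t,\qquad \omega_t=(\xi_t,\eta_t)\overset{\text{iid}}\sim N(0,Q^\star). \tag{3}$$

Here $x_t,\omega_t\in\mathbb R^n$, and $x_1$ is Gaussian and independent of the noise. The coefficients $\Gamma_t,B_t,c_t$ are deterministic, have norm at most one, and are revealed in round $t$. Regret is again given by Eq. 2.

**Theorem 3 (Unknown covariance).** *Suppose $K^{-1}\mathrm{Id}\preceq Q^\star\preceq K\,\mathrm{Id}$, $\mathbb E\|x_1\|^2\le K$ and $\mathbb Ev_t^2\le2$. Put $\Lambda=\log(nKT)$. The memory below has $\mathrm{Reg}_T=O(n^2\Lambda^{16})$. It stores $O(n^6\log T)$ numbers, uses $\mathrm{poly}(n,\Lambda)$ operations per round, and always satisfies $\widehat v_t^2=O(n\Lambda^6)$.*

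The proof is in Appendices A–D. Enlarge $K$ so that $\Lambda$ exceeds a large absolute constant, and pad $T$ to a power of two using $c_t=0$. For a large absolute constant $c_*$, set

$$\tau=n\Lambda^4,\qquad \mu=n\Lambda^8,\qquad \rho=e^{c_*\Lambda}.$$

### 5.1 Reading across time scales

On an interval $I$ starting at $a$, write $v_I=O_Ix_a+\sum_{t\in I}N_t\omega_t$, with known matrices $O_I,N_t$. Define

$$\mathcal C_I(Q)=\sum_{t\in I}N_tQN_t^\top,\qquad \Sigma_I(Q)=\mathcal C_I(Q)+\rho\,O_IO_I^\top,$$

and let $L_I(Q)$ be the lower Cholesky factor of $\Sigma_I(Q)$. The Kalman filter started from $x_a\sim N(0,\rho\,\mathrm{Id})$ computes the one-step means $\pi_t^a(Q)$ and variances $s_t^a(Q)$ of $N(0,\Sigma_I(Q))$. Its *gated forecast* is

$$f_t^a(Q)=\frac{(1,\ \pi_t^a(Q))}{1+s_t^a(Q)}\in\mathbb R^2\quad(t>a),\qquad f_a^a(Q)=0.$$

Level $r=1,\dots,\log_2T$ partitions time into windows of length $2^r$. For a window $I$ starting at $a$, whose right half $J$ starts at $b$, set

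$$\Delta_t(Q)=f_t^a(Q)-f_t^b(Q)\qquad(t\in J).$$

Set $\Delta_t=0$ on the left half. For a common $Q$, these differences sum over levels to $f_t^1(Q)$.

Each level uses its own estimate $Q_j$ throughout its $j$th window. It outputs $\Delta_t(Q_j)$ while $\sum_{s\in J,\,s\le t}\|\Delta_s(Q_j)\|^2\le\tau$, and zero afterward. If the outputs of all levels sum to $(\alpha_t,\nu_t)$, the memory predicts

$$\widehat v_t=\nu_t/\max\{\alpha_t,1/5\}. \tag{4}$$

### 5.2 Learning at one time scale

Each level starts with $\Psi_0(Q)=\mu\big(\|Q\|_F^2/(2K^2)-\log\det Q\big)$ and takes $Q_j=\arg\min_{Q\succ0}\Psi_{j-1}(Q)$.

In window $j$, use coordinates $Q=Q_j^{1/2}(\mathrm{Id}+E)Q_j^{1/2}$, where $E$ is symmetric. Inner products and adjoints refer to the Frobenius norm. With Cholesky factors evaluated at $Q_j$, define

$$\mathcal A(E)=\bigoplus_{P\in\{I,J\}}L_P^{-1}\,\mathcal C_P\big(Q_j^{1/2}EQ_j^{1/2}\big)L_P^{-\top},\qquad z=(L_I^{-1}v_I,\ L_J^{-1}v_J),$$

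$$F=\mathcal A^*\mathcal A,\qquad W=\tau(F+\tau)^{-1},\qquad \bar F=WF,\qquad S=W\mathcal A^*\big(zz^\top-\mathcal A(\mathrm{Id})\big).$$

The operator $\bar F$ is the window's information, capped at $\tau$. Let $M$ be the Hessian of $\Psi_{j-1}$ at $E=0$. Put $X(U)=\mathcal A(WM^{-1/2}U)$ and

$$\ell=\operatorname{tr}(M^{-1}\bar F),\qquad \lambda=\|M^{-1/2}S\|_F,\qquad \phi=\max_{\|U\|_F=1}\|X(U)z\|.$$

At the end of the window, update

$$\Psi_j=\Psi_{j-1}+w\big(\tfrac12\langle E,\bar FE\rangle-\langle S,E\rangle\big),\qquad \frac1w=\max\Big\{1,\ \frac\ell n,\ \frac{4\lambda}{\sqrt\mu}+\phi^2\Big\}. \tag{5}$$

**Why it works.** The two filters in $\Delta_t$ differ only in what they know about an $n$-dimensional state. A relative error $\epsilon$ in $Q$ therefore changes $\Delta$ by about $n\epsilon^2$ in total square, however long the window is. This permits the cap on information, which lets the barrier keep each update small. The weight $w$ protects against badly whitened data. The term $\phi^2$ makes $\log w$ Lipschitz in $z$, so this protection introduces little bias.

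## 6 When does tracking support retrieval?

To answer a query $q_t$, evaluate Eq. 4 as though $q_t$ were the next key, without changing the state. Call the answer $\widehat r_t$. Let $\bar u_t$ be the posterior mean of $u_t$ given the earlier pairs under the true law.

**Corollary 1 (Retrieval).** *Let keys and queries be random and independent of the drift and noise. Assume the symmetric case of Theorem 1 for every key realization. Suppose that, given $k_{<t}$, the law of $q_t$ is at most $c$ times the law of $k_t$. Then*

$$\sum_t\mathbb E(\widehat r_t-q_t^\top u_t)^2\le\sum_t\mathbb E\big(q_t^\top(\bar u_t-u_t)\big)^2+O\big(c\,d^2\log^{20}(dKT)\big).$$

*Proof.* By orthogonality, the two sums differ by $\sum_t\mathbb E(\widehat r_t-q_t^\top\bar u_t)^2$. Changing measure from $q_t$ to $k_t$ bounds this by $2c\,\mathrm{Reg}_T$. □

## 7 Discussion and Limitations

The upper bounds require Gaussian drift and keys that do not react to earlier values. They do not cover adversarial labels, abrupt jumps or feedback through other layers. For general nonsymmetric dynamics, we pay a factor $\kappa^2$ that we do not claim is optimal.

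The logarithmic powers are large and unoptimized, and the state has $\widetilde O(d^6)$ entries. The construction establishes what a recurrent memory can achieve in principle. We do not analyze finite precision or report experiments.

## 8 Conclusion

Under symmetric linear Gaussian drift with fixed keys, the update rule need not be chosen in advance. One recurrent memory matches the best causal rule up to $\widetilde O(d^2)$ total expected loss, whatever the order and time scales of the drift. For $T\ge d^4$, no learner improves on this by more than logarithmic factors.

## A Conventions and standard tools

The symbol $\lesssim$ hides absolute constants. We fix $c_*$ first and the lower bound on $\Lambda$ afterward. An event is *likely* if it fails with probability at most $e^{-20\Lambda}$. Enlarging constants accommodates union bounds over $e^{O(\Lambda)}$ uses of the following facts.

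- **(G1)** Let $z\sim N(0,G)$, let $X$ be symmetric, and put $B=G^{1/2}XG^{1/2}$. Then $Y=z^\top Xz-\operatorname{tr}B$ satisfies $\mathbb Ee^{\vartheta Y}\le e^{2\vartheta^2\|B\|_F^2}$ for $|\vartheta|\|B\|\le1/4$. Hence $|Y|\lesssim\Lambda\|B\|_F$ is likely. For any Gaussian vector, $\|z\|^2\lesssim\Lambda\,\mathbb E\|z\|^2$ is likely.
- **(G2)** An $L$-Lipschitz function of $z\sim N(0,G)$ is likely to lie within $O(L\sqrt{\Lambda\|G\|})$ of its median.
- **(G3)** A centered jointly Gaussian $p\times q$ matrix $Z$ satisfies $\mathbb P(\|Z\|\ge x)\le(p+q)e^{-x^2/(2\sigma^2)}$, where $\sigma^2=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$ (Tropp, 2012).

Let $\mathbb E_a$ condition on $x_1$ and $\omega_{<a}$. Call $a$ a *good start* if $\|x_a\|^2\le e^{2\Lambda}$ and $\mathbb E_av_t^2\lesssim\Lambda$ for all $t\ge a$. It is likely that every start is good. Indeed, $\mathbb E\|x_a\|^2\le2nKT$, the Gaussian variable $\mathbb E_av_t$ has second moment at most 2, and the conditional variance of $v_t$ is at most 2.

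Call $Q$ *regular* if its eigenvalues lie in $[e^{-3\Lambda},e^{3\Lambda}]$. Since $\mathcal C_I(Q)\succeq\lambda_{\min}(Q)\,\mathrm{Id}$ and $\|O_I\|^2\le T$, regular $Q$ satisfy

$$\log\det\Sigma_I(Q)-\log\det\mathcal C_I(Q)\lesssim n\Lambda. \tag{A.1}$$

**The error of a window.** Let $E^\star$ be the coordinate of $Q^\star$ in window $j$. Define

$$E^\circ=E^\star-WE^\star,\qquad D=\mathcal A(WE^\star),\qquad g=\langle E^\star,\bar FE^\star\rangle=\|D\|_F^2+\tau\|E^\circ\|_F^2. \tag{A.2}$$

The last identity follows by diagonalizing $F$.

Let $z^\circ$ be $z$ with the terms $O_Ix_a$ and $O_Jx_b$ removed from $v_I$ and $v_J$. Then $\|z-z^\circ\|\le(\|x_a\|+\|x_b\|)/\sqrt\rho$. Under $\mathbb E_a$, the vector $z^\circ$ is centered Gaussian. The two diagonal blocks of its covariance form

$$G=\mathcal A(\mathrm{Id}+E^\star)=\mathcal A(\mathrm{Id})+\mathcal A(E^\circ)+D,$$

so its full covariance is at most $2G$.

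We can write $\mathcal A(E)=N(\mathrm{Id}\otimes E)N^\top$ with $NN^\top=\mathcal A(\mathrm{Id})\preceq\mathrm{Id}$. Thus $\|\mathcal A(E)\|\le\|E\|$ and $\mathcal A(E)^2\preceq\mathcal A(E^2)$. With $\beta=2+\sqrt{g/\tau}$, we obtain

$$G\preceq\beta\,\mathrm{Id}+|D|,\qquad G\preceq\beta\,\mathrm{Id}+D^2. \tag{A.3}$$

## B Sensitivity of one time scale

Write $\psi(y)=y-1-\log y$, and recall that $\psi(y)\ge(y-1)^2/(2\max\{1,y\})$.

**Lemma 1 (Gated forecasts).** *Let $f=(1,\pi)/(1+s)$ and $f'=(1,\pi')/(1+s')$, where $s,s'>0$. For any $v$, with $z=(v-\pi)/\sqrt s$,*

$$\|f-f'\|^2\lesssim(1+v^2+z^2)\,\psi(s/s')+(\pi-\pi')^2/s'.$$

*Proof.* Put $\chi=1/(1+s)$ and $\chi'=1/(1+s')$. Then $f-f'=(\chi-\chi')(1,\pi)+\chi'(0,\pi-\pi')$. Use $\chi'^2\le1/s'$, the bound $1+\pi^2\le2(1+s)(1+v^2+z^2)$, and

$$(1+s)(\chi-\chi')^2\le\frac{(s-s')^2}{s'(s+s')}\le2\psi(s/s').\qquad\square$$

We will combine this with the chain rule for Gaussian laws $P,P'$ with one-step parameters $(\pi_t,s_t)$ and $(\pi_t',s_t')$:

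$$2\,\mathrm{KL}(P\|P')=\sum_t\big[\psi(s_t/s'_t)+\mathbb E_P(\pi_t-\pi_t')^2/s_t'\big]. \tag{B.1}$$

**Lemma 2 (Size of a difference).** *Let a window have a good start, and let $Q$ be regular. Suppose $\tilde z=L_I(Q)^{-1}v_I$ satisfies $\mathbb E_a\tilde z\tilde z^\top\preceq8\,\mathrm{Id}+Z$, where $Z\succeq0$ and $\operatorname{tr}Z\le2n$. Then*

$$\mathbb E_a\sum_{t\in J}\|\Delta_t(Q)\|^2\lesssim n\Lambda^2.$$

*Proof.* Write $L_J(Q)^{-1}v_J=\mathcal T\tilde z$ and $y_t=s_t^a/s_t^b$. The $(t,t)$ entry of $\mathcal T$ is $\sqrt{y_t}$. Deleting these entries gives a matrix $R$ with $(R\tilde z)_t=(\pi_t^a-\pi_t^b)/\sqrt{s_t^b}$.

To bound these matrices, consider the reference model with $x_a\sim N(0,\rho\,\mathrm{Id})$ and noise covariance $Q$. There $\tilde z$ is standard Gaussian and $\operatorname{Cov}x_b\preceq2\rho\,\mathrm{Id}$. Hence $\operatorname{Cov}v_J\preceq\Sigma_J+\rho O_JO_J^\top$, giving $\|\mathcal T\|^2\le2$ and $\|\mathcal T\|_F^2\le|J|+n$.

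In this model, the covariance of $v_J$ given the left half is at least $\mathcal C_J$. Eq. A.1 therefore gives $-\sum_{t\in J}\log y_t\lesssim n\Lambda$. Since also $e^{-O(\Lambda)}\le y_t\le2$,

$$\sum_{t\in J}\psi(y_t)+\|R\|_F^2\lesssim n\Lambda,\qquad \|R\|\lesssim1,\qquad \psi(y_t)\lesssim\Lambda.$$

Now apply Lemma 1 under $\mathbb E_a$. Its first terms sum to $O(n\Lambda^2+\Lambda\operatorname{tr}Z)$. Its second terms sum to at most $8\|R\|_F^2+\|R\|^2\operatorname{tr}Z$. The exceptional round $b$ contributes $O(\Lambda+n)$, because $\|f_b^a\|^2\lesssim1+v_b^2+\tilde z_b^2$. □

**Lemma 3 (Sensitivity).** *Suppose window $j$ has a good start, the eigenvalues of $Q_j$ lie in $[e^{-2\Lambda},e^{2\Lambda}]$, and $g\le n$. Then*

$$\mathbb E_a\sum_{t\in J}\|\Delta_t(Q_j)-\Delta_t(Q^\star)\|^2\lesssim\Lambda^2g.$$

*Proof.* Let $Q^\circ$ have coordinate $E^\circ$. By Eq. A.2, $\|E^\circ\|\le\sqrt{g/\tau}\le\Lambda^{-2}$.

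*From $Q^\star$ to $Q^\circ$.* Take $P\in\{I,J\}$. Since $\Sigma_P(Q^\circ)\succeq\Sigma_P(Q_j)/2$, the eigenvalues $y_i$ of $\Sigma_P(Q^\circ)^{-1}\Sigma_P(Q^\star)$ satisfy $\sum_i(y_i-1)^2\le4\|D\|_F^2$. They are at least $e^{-O(\Lambda)}$, so $\psi(y_i)\lesssim\Lambda(y_i-1)^2$. The KL divergence from $N(0,\Sigma_P(Q^\star))$ to $N(0,\Sigma_P(Q^\circ))$ is thus $O(\Lambda g)$.

A good start gives $\mathbb E_av_Pv_P^\top\preceq\Sigma_P(Q^\star)$ and $\mathbb E_av_t^2\lesssim\Lambda$. Lemma 1 and Eq. B.1 now bound the expected total squared change in each filter's gated forecasts by $O(\Lambda^2g)$.

*From $Q^\circ$ to $Q_j$.* Assume $E^\circ\ne0$. For complex $|\theta|\le1$, let $Q(\theta)$ have coordinate $\theta E^\circ/(2\|E^\circ\|)$. Regard $\Phi(\theta)=(\Delta_t(Q(\theta)))_{t\in J}$ as an element of the $L^2$ space of $\mathbb E_a$.

For real $\theta$, we have $\Sigma_I(Q(\theta))\succeq\Sigma_I(Q_j)/2$. By Eq. A.3, the first block of $z$ has conditional second moment at most $4\,\mathrm{Id}+D_I^2$, where $D_I$ is the first block of $D$. Lemma 2 therefore applies and gives $\|\Phi(\theta)\|\lesssim\sqrt n\Lambda$.

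For complex $\theta$, define the means and variances by the usual Schur-complement formulas. The Hermitian part of $\Sigma_P(Q(\theta))$ is at least $\Sigma_P(Q_j)/2$. Its principal submatrices thus have inverses of norm $e^{O(\Lambda)}$, and its Schur complements have positive real part. In particular $|1+s_t|\ge1$. Hence $\Phi$ is holomorphic and bounded by $e^{O(\Lambda)}$ on the unit disc.

A Taylor polynomial of degree $k=O(\Lambda)$ consequently approximates both $\Phi$ and $\Phi'$ within 1 on $|\theta|\le1/2$. Bernstein's inequality bounds its derivative on $[-1/4,1/4]$ by $3k$ times its maximum on $[-1/2,1/2]$. So $\|\Phi'\|\lesssim\sqrt n\Lambda^2$ there, and

$$\big\|\Phi(2\|E^\circ\|)-\Phi(0)\big\|^2\lesssim n\Lambda^4g/\tau=g.\qquad\square$$

## C The estimator

**Lemma 4.** *At each level, with probability at least $1-e^{-15\Lambda}$, every $Q_j$ has eigenvalues in $[e^{-2\Lambda},e^{2\Lambda}]$ and $\sum_j\min\{g_j,n\}\lesssim n^2\Lambda^9$.*

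*Proof.* Put $V_j=\Psi_j(Q^\star)-\min\Psi_j$. Since $Q_1=K\,\mathrm{Id}$, we have $V_0\le2\mu n\Lambda$. We analyze windows up to and including the first $j$ with $V_j>3\mu n\Lambda$.

**Step 1: deterministic bounds.** Write $M=\mu\,\mathrm{Id}+H$, where $H$ is the Hessian of the quadratic part of $\Psi_{j-1}$. Optimality of $Q_j$ gives

$$\Psi_{j-1}(Q)-\Psi_{j-1}(Q_j)=\mu\big(\operatorname{tr}E-\log\det(\mathrm{Id}+E)\big)+\tfrac12\langle E,HE\rangle. \tag{C.1}$$

Apply this at $Q^\star$, using $\psi(y)\ge y/2-1$. It follows that $\operatorname{tr}(Q_j^{-1}Q^\star)\le2n+6n\Lambda$ and $\|Q_j-Q^\star\|_F^2\le6K^2n\Lambda$. These imply the claimed eigenvalue bounds, as well as

$$\|E^\star\|_F,\ \|G\|,\ \|D\|\le\delta:=9n\Lambda. \tag{C.2}$$

For $r^2=\langle E,ME\rangle$, we have $\|E\|\le r/\sqrt\mu$. The right side of Eq. C.1 is therefore at least $\min\{r^2,r\sqrt\mu\}/4$. Since $\langle S,E\rangle\le\lambda r$ and $w\lambda\le\sqrt\mu/4$, the update lowers the minimum by at most $w^2\lambda^2$. With $\zeta=\langle S,E^\star\rangle-g$, this gives

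$$V_j-V_{j-1}\le-wg/2-w\zeta+w^2\lambda^2. \tag{C.3}$$

Moreover, $w\bar F\preceq\mu\,\mathrm{Id}$, so

$$w\ell\le\operatorname{tr}\big((H+w\bar F)^{-1}w\bar F\big)\le\log\frac{\det(H+w\bar F)}{\det H}.$$

This ratio is coordinate-free. In the fixed coordinate $Q$, the quadratic Hessian starts at $\mu K^{-2}\mathrm{Id}$ and gains at most $\tau\|Q_j^{-1}\|^2\,\mathrm{Id}$ per window. Telescoping yields

$$\sum_jw_j\ell_j\lesssim n^2\Lambda. \tag{C.4}$$

**Step 2: size of the statistics.** In Steps 2 and 3, evaluate $S,\lambda,\phi,w,\zeta$ at $z^\circ$ and condition on the past. Let $X_i=X(U_i)$ for an orthonormal basis of symmetric matrices. Since $\sum_iU_i^2\preceq n\,\mathrm{Id}$, $\|WM^{-1/2}\|\le\mu^{-1/2}$ and $WFW\preceq\bar F\preceq\tau\,\mathrm{Id}$, every unit $U$ satisfies

$$\|X(U)\|^2\le\frac1\mu,\qquad\|X(U)\|_F^2\le\frac\tau\mu,\qquad\sum_iX_i^2\preceq\frac n\mu\mathrm{Id},\qquad\sum_i\|X_i\|_F^2\le\ell. \tag{C.5}$$

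The mean of $M^{-1/2}S$ is $M^{-1/2}\bar FE^\star$, whose squared norm is at most $\tau g/\mu$. Its centered coordinates are the centered quadratic forms of the $X_i$. With $\bar G=\beta\,\mathrm{Id}+|D|$,

$$\sum_i\|\bar G^{1/2}X_i\bar G^{1/2}\|_F^2\le\sum_i\operatorname{tr}(X_i^2\bar G^2)\le2\beta^2\ell+2ng/\mu.$$

By Eq. A.3 and (G1), it is likely that

$$\lambda^2\lesssim\Lambda^2\big(\ell+\ell g/\tau+\tau g/\mu\big). \tag{C.6}$$

Next put $P_1=2\beta\,\mathrm{Id}$, $P_2=2D^2$ and $z_i=P_i(P_1+P_2)^{-1}z^\circ$. Then $z^\circ=z_1+z_2$ and $\operatorname{Cov}z_i\preceq P_i$. The seminorm $\phi(z_1)$ is the norm of the matrix with columns $X_iz_1$. By Eq. C.5, its variance parameter in (G3) is at most $2\beta\tau/\mu$. Also $\phi(z_2)^2\le\|z_2\|^2/\mu$. Thus $\phi^2\lesssim\Lambda(\beta\tau+g)/\mu$ is likely.

Combining this with Eq. C.6 and the values of $\tau,\mu$ gives

$$\frac{4\lambda}{\sqrt\mu}+\phi^2\le\frac13\Big(1+\frac{\ell+g}n\Big). \tag{C.7}$$

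In particular, $1/w\le1+(\ell+g)/n$. Using also $w\ell\le n$, we get

$$\min\{g,n\}\le2w(g+\ell),\qquad w^2\lambda^2\lesssim\Lambda^2w\ell+\Lambda^{-2}wg. \tag{C.8}$$

**Step 3: the weight is almost predictable.** As a function of $z$, $\phi$ is $\mu^{-1/2}$-Lipschitz, and $\|\nabla\lambda\|\le2\phi$ almost everywhere. The gradient of $1/w$ therefore has norm at most $10\phi/\sqrt\mu$. Since $\phi\le1/w$, the function $\log w$ is $10/\sqrt\mu$-Lipschitz.

Let $\bar w$ be the conditional median of $w$. By (G2) and Eq. C.2, $|\log(w/\bar w)|\lesssim\Lambda^{-3}$ is likely.

The variable $\zeta$ is the centered quadratic form of $D$. If $g\ge1$, then $\|G\|\lesssim\sqrt g$, so $|\zeta|\lesssim\Lambda g$ is likely. If $g<1$, Eq. C.7 makes it likely that $w=1/\max\{1,\ell/n\}$, and this constant then equals $\bar w$. In both cases,

$$|(w-\bar w)\zeta|\lesssim\Lambda^{-2}\bar wg. \tag{C.9}$$

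**Step 4: summation.** By (G1) and Eq. C.2, the choice $\vartheta=1/(64\delta^2)$ gives

$$\mathbb E_a\exp\big(-\vartheta\bar w(\zeta+g/8)\big)\le1.$$

The maximal inequality for nonnegative supermartingales makes it likely that all partial sums of $-\bar w_j(\zeta_j+g_j/8)$ are at most $O(\delta^2\Lambda)$.

We now return from $z^\circ$ to $z$. At good starts, $\|z-z^\circ\|\le2e^\Lambda/\sqrt\rho$. It is likely that $\|z^\circ\|^2\lesssim\Lambda T\delta$. On a ball of this size, $w,\lambda,\zeta$ and their Lipschitz constants are at most $e^{O(\Lambda)}$, with an exponent independent of $c_*$. For large $c_*$, the replacement changes Eq. C.3 by at most $1/T$ and changes $w$ by a factor of at most two.

Eqs. C.3, C.8 and C.9 therefore give

$$V_j-V_{j-1}\le-\bar wg/4-\bar w\zeta+O(\Lambda^2w\ell)+1/T.$$

Sum and apply Eq. C.4:

$$V_j+\frac18\sum_{i\le j}\bar w_ig_i\le2\mu n\Lambda+O(n^2\Lambda^3)<3\mu n\Lambda.$$

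Thus the stopping condition never occurs on the intersection of the $O(T)$ likely events used above. Eqs. C.4 and C.8 give $\sum_j\min\{g_j,n\}\lesssim\mu n\Lambda=n^2\Lambda^9$. □

## D Proof of Theorem 3

Each level's output has squared norm at most $\tau$, so $\widehat v_t^2\lesssim n\Lambda^6$. The target forecasts $f_t^a(Q^\star)$ and $v_t^\star$ are Gaussian with bounded second moments. By Cauchy–Schwarz, all the failure events below contribute only $O(1)$ to the regret.

**One level.** At a good start, Lemma 2 applies to $Q^\star$ with $Z=0$. By (G1), it is likely that $\sum_{t\in J}\|\Delta_t(Q^\star)\|^2\le\tau/4$.

On this event, put $e^2=\sum_{t\in J}\|\Delta_t(Q_j)-\Delta_t(Q^\star)\|^2$. The total squared error of the level's output is at most $9\tau/4$. It equals $e^2$ unless the output is cut off, and a cutoff implies $e^2>\tau/4$. The error is therefore at most $9\min\{e^2,\tau\}$.

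Lemma 3 bounds the conditional expectation of this quantity by $O(\Lambda^4\min\{g,n\})$. Lemma 4 then bounds the level's total expected error by $O(n^2\Lambda^{13})$.

**All levels.** Telescoping and Cauchy–Schwarz give

$$\mathbb E\sum_t\|(\alpha_t,\nu_t)-f_t^1(Q^\star)\|^2\lesssim n^2\Lambda^{15}. \tag{D.1}$$

**Removing the gate.** Write $\pi_t=\pi_t^1(Q^\star)$ and $s_t=s_t^1(Q^\star)$. On the whole horizon, $\mathbb Evv^\top\preceq\Sigma(Q^\star)$ and $\operatorname{Cov}v\succeq\mathcal C(Q^\star)$. By Eq. A.1, the KL divergence from the true law to $N(0,\Sigma(Q^\star))$ is $O(n\Lambda)$.

The true one-step variances are at most 2. Eq. B.1 thus shows that only $O(n\Lambda)$ rounds have $s_t>4$. These rounds and round 1 cost $O(n^2\Lambda^7)$ in total.

On the remaining rounds, Eq. B.1 gives $\sum_t\mathbb E(\pi_t-v_t^\star)^2\lesssim n\Lambda$. Since $\mathbb E(v_t-\pi_t)^2\le s_t\le4$, it is likely that $\pi_t^2\lesssim\Lambda$. Finally, $1/(1+s_t)\ge1/5$, so

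$$(\widehat v_t-\pi_t)^2\le25(1+\pi_t^2)\,\|(\alpha_t,\nu_t)-f_t^1(Q^\star)\|^2.$$

Eq. D.1 proves the regret bound.

**Cost.** The update needs the three forms $\|\mathcal A(E)\|_F^2$, $z^\top\mathcal A(E)z$ and $\|\mathcal A(E)z\|^2$. Up to constant factors, these are Taylor terms of order at most two, at $E=0$, of $\sum_t\log s_t$ and $\sum_t(v_t-\pi_t)^2/s_t$, summed over the window's two filters. Propagating second-order Taylor coefficients through the Kalman recursion computes them online with $O(n^6)$ numbers per level. Storing $\Psi_j$ takes $O(n^4)$ numbers.

Exact minimization is unnecessary. The function $\Psi_j$ is self-concordant, and Step 1 shows that its value at $Q_j$ is within $\mu/16$ of its minimum. Damped Newton iterations therefore reach Newton decrement $1/\rho$ in $O(\mu+\log\Lambda)$ steps (Nesterov and Nemirovskii, 1994). Subtract the residual gradient from $\Psi_j$ as a linear term, making the computed point its exact minimizer. This raises $V_j$ by at most $r/\rho$, where $r$ is the Hessian distance to $Q^\star$. The lower bound on Eq. C.1 makes this at most $1/T$, which Step 4 absorbs. □

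## E Proof of Theorem 1

**A common basis for all decay rates.** Let $\epsilon=(dKT)^{-20}$ and $p=\lceil\log_2(2T/\epsilon)\rceil$. Let $\mathcal B$ be the Blaschke product with zeros $\pm(1-2^{-i})$, for $0\le i\le p$, each repeated $2p$ times.

Identify real square-summable sequences with their generating functions in the Hardy space $H^2$. The space $\mathcal V=(\mathcal BH^2)^\perp$ has dimension $L=O(p^2)$ and is invariant under the backward shift. In an orthonormal basis, this shift is a contraction $\Gamma$. Evaluation of the zeroth entry is a vector $c$ with $\|c\|\le1$.

For $|\gamma|\le1-2^{-p}$, the sequence $(\gamma^s)_{s\ge0}$ is the reproducing kernel at $\gamma$. Its norm is at most $2^{p/2}$, and its distance to $\mathcal V$ is $|\mathcal B(\gamma)|$ times its norm. Some zero $\gamma_0$ satisfies $|\gamma-\gamma_0|/|1-\gamma\gamma_0|\le1/2$, so this distance is at most $2^{-2p}2^{p/2}\le\epsilon/2$.

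Moving any other $\gamma\in[-1,1]$ to the nearer of $\pm(1-2^{-p})$ changes its powers up to $T$ by at most $\epsilon/2$. Hence each $\gamma\in[-1,1]$ has a vector $a(\gamma)$ with

$$\|a(\gamma)\|\le2^{p/2},\qquad|\gamma^s-c^\top\Gamma^sa(\gamma)|\le\epsilon\quad(0\le s\le T).$$

**The lifted system.** Diagonalize $A=\sum_i\gamma_ie_ie_i^\top$ and put $\Pi=\sum_i(a(\gamma_i)\otimes Ce_i)e_i^\top$. Each of its $L$ blocks is $C$ times a diagonal matrix in this basis. Whatever the hidden dimension, $\|\Pi\|\le\sqrt L\,K2^{p/2}$ and

$$\|(c^\top\Gamma^s\otimes\mathrm{Id})\Pi-CA^s\|\le K\epsilon\quad(0\le s\le T). \tag{E.1}$$

In the second case of the theorem, take $L=\lceil\kappa\log(K/\epsilon)\rceil$. Let $\Gamma$ be the nilpotent backward shift, let $c$ select the first entry, and let $\Pi$ stack $CA^s$ for $s<L$. Eq. E.1 holds again.

With independent standard Gaussian vectors $\eta_t'$, define

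$$x_1=\Pi h_1,\qquad x_{t+1}=(\Gamma\otimes\mathrm{Id})x_t+\Pi\eta_t+\epsilon\eta'_t,\qquad v_t'=(c\otimes k_t)^\top x_t+\xi_t.$$

Eq. E.1 gives $\mathbb E\|v-v'\|^2\le3K^3T^2\epsilon^2$. After adding one zero state coordinate, this system satisfies Theorem 3 with $n=dL+1$ and a scale bound polynomial in $dKT$. Its coefficients are known, since all unknown quantities have moved into the noise covariance and the initial law. We run its memory on the actual values $v$.

**Transfer.** Both streams contain independent white Gaussian noise of the same variance, at least $1/K$. Joint convexity of KL and Pinsker's inequality bound their total variation distance by $O(K^2T\epsilon)$. By the output bound and Cauchy–Schwarz, the memory's expected total losses differ by $O(Tn\Lambda^6\sqrt{K^2T\epsilon})=O(1)$.

The optimal predictor for $v_t$ is affine. Its slope has norm at most $\sqrt K$, because its variance is at most 1 and $\operatorname{Cov}v_{<t}\succeq\mathrm{Id}/K$. Applying it to $v'$ shows that the optimal total loss for $v'$ exceeds that for $v$ by at most $O(1)$.

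Thus $\mathrm{Reg}_T\lesssim n^2\Lambda^{16}$, with $\Lambda\lesssim\log(dKT)$. Substituting the two values of $L$ proves both cases. □

## F Lower bounds

### F.1 Proof of Theorem 2

Let $\gamma=1/4$ and $\operatorname{Var}\xi_t=1/2$. Take a stationary drift with

$$\operatorname{Cov}(u_s,u_t)=\gamma^{|s-t|}\big(\tfrac12\mathrm{Id}+\Theta\big),$$

where $\Theta$ is symmetric with zero diagonal. Draw its $p=\binom d2$ free entries independently, with density proportional to $\cos^2(2\pi d\theta)$ on $|\theta|\le1/(4d)$. This prior has Fisher information $O(d^2)$ per entry.

The keys repeat a cycle of length $2p$ that presents $e_i$ and then $e_j$ for every $i<j$. Each resulting stream is $2$-bounded. Its covariance $\Sigma$ has unit diagonal and satisfies $\Sigma\succeq\mathrm{Id}/2$.

Let $t$ be the second round of the pair $(i,j)$ in cycle $r$, and let $\partial$ differentiate in $\Theta_{ij}$. From $v_t^\star=\Sigma_{t,<t}\Sigma_{<t}^{-1}v_{<t}$,

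$$\mathbb E[v_{t-1}\,\partial v_t^\star\mid\Theta]=\gamma-\Sigma_{t,<t}\Sigma_{<t}^{-1}(\partial\Sigma_{<t})e_{t-1}\ge\gamma-\frac{\gamma^2}{1-\gamma^2}\ge\frac18.$$

Here we used $|\Sigma_{st}|\le\gamma^{|s-t|}/2$ and $|\partial\Sigma_{st}|\le\gamma^{|s-t|}$ off the diagonal, and $\partial\Sigma_{tt}=0$. Joint Gaussianity then gives $\mathbb E[\operatorname{sign}(v_{t-1})\,\partial v_t^\star]\gtrsim1$.

We use the van Trees argument (Gill and Levit, 1995), conditioning on any learner randomness. If $P$ is the joint density of $(\Theta,v_{<t})$, integration by parts gives

$$\mathbb E\big[\operatorname{sign}(v_{t-1})(\widehat v_t-v_t^\star)\,\partial\log P\big]=\mathbb E\big[\operatorname{sign}(v_{t-1})\,\partial v_t^\star\big].$$

Cauchy–Schwarz yields $\mathbb E(\widehat v_t-v_t^\star)^2\gtrsim1/(d^2+\mathcal I_{ij,r})$, where $\mathcal I_{ij,r}$ is the expected Fisher information about $\Theta_{ij}$ in the first $r$ cycles.

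The Gaussian information formula gives $\mathcal I_{ij,r}\le2\|\partial\Sigma_{\le2pr}\|_F^2$. Each entry of $\Sigma$ depends on at most one parameter, so $\sum_{i<j}\mathcal I_{ij,r}\lesssim pr$. By Jensen's inequality, cycle $r$ contributes $\Omega(p/(d^2+r))$ to the average regret. Summing over $r\le\lfloor T/(2p)\rfloor$ proves the bound on average over $\Theta$, and hence for some $\Theta$. □

### F.2 Proof of Proposition 1

Cycle the keys through $e_1,\dots,e_d$. Let $u_t=h_t(1,\dots,1)^\top$, where $h_t$ is a stationary scalar autoregression with coefficient $\gamma=\sqrt{1-1/d}$. Give both $h_t$ and $\xi_t$ variance $1/2$.

The optimal one-step error variance for $h_t$ decreases to $P/2$, where

$$P=\gamma^2P/(1+P)+1-\gamma^2.$$

Thus $P=\sqrt{1-\gamma^2}=d^{-1/2}$.

A coordinatewise memory uses only every $d$th observation. The same calculation with $\gamma^d$ bounds its error variance below by $\frac12\sqrt{1-\gamma^{2d}}\ge\frac12\sqrt{1-1/e}$. Subtracting and applying the factor $1/2$ in Eq. 2 proves the claim. □
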